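# SHARP DETECTION THRESHOLDS FOR GIVEN-DATA PARAMETER SCREENING OF DETERMINISTIC NUMERICAL MODELS: APPLICATION TO THE DESIGN OF CHAINED SIMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a numerical model is calibrated, its parameters are often screened using Monte Carlo runs produced for another purpose. For two chained models, these data are nested: the downstream model is run $n$ times for each of $m$ values of the upstream parameters. In this work, we determine, up to constant factors, the smallest total Sobol' effect that any test can detect from such data, when the model is deterministic and $s$-Hölder in its $p\ge4$ parameters. The result covers every $s>0$ and every $m\ge1$. It treats both tests that are valid for smooth models and tests that are valid for all models. For a single model, the threshold is polynomially smaller than both the optimal threshold with noisy outputs and the squared error of the best metamodel. It undergoes phase transitions at $s=1$ and at $p=5$, where a logarithm appears. We construct explicit optimal tests and prove matching lower bounds. As consequences, we find the optimal split of a budget between $m$ and $n$, we show that well-separated designs are polynomially worse than Monte Carlo sampling for assumption-free screening, and we determine exactly when given data perform as well as the best sequential design.

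**Mathematics Subject Classification.** 62G10, 62C20, 62K05, 62F15.

*Keywords and phrases:* Parameter screening, total Sobol' index, given data, chained numerical models, noiseless observations, minimax testing.

## 1. Introduction

Engineering simulation codes depend on physical parameters that must be calibrated against experiments. Bayesian calibration [1] becomes harder as the number of parameters grows, so it is usually preceded by a screening step that sets aside those without influence. Since runs are expensive, this step rarely has its own budget. It must use *given data*, typically a Monte Carlo sample generated to train a metamodel.

Baldé, Sarazin, Marrel, Damblin and Bouloré [2] study this situation for two chained codes. Their data consist of $m$ draws of the upstream parameters and, for each draw, $n$ runs of the downstream code. They average the Hilbert–Schmidt independence criterion (HSIC) over the upstream parameters, bound the error of its estimators, and construct independence tests. Their work leaves open the question on which the decision to discard a parameter rests: *how large can the effect of an undetected parameter be?* They also observe that data not intended for screening lead to suboptimal performance, and they suggest extending the theory to other designs.

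These questions depend on a feature that separates computer experiments from regression: the output carries no noise. Two runs that nearly agree in all parameters but one can then reveal an extremely small effect of that parameter. A Monte Carlo sample contains such pairs by accident. The goal of this paper is to determine exactly how much information they carry.

The paper is organized as follows. Section 2 recalls why total effects are the relevant target and reviews earlier work. Section 3 states the main theorem. Section 4 constructs the optimal tests. Section 5 draws consequences for the choice of a design, and Section 6 concludes. The proofs are in Appendices A to D.

## 2. Parameter screening from given data

### 2.1. Total effects and Bayesian calibration

Let $G=f(\boldsymbol\Theta,\boldsymbol\Lambda)$ be a scalar output, where the upstream parameters $\boldsymbol\Lambda$ are independent of the downstream parameters $\boldsymbol\Theta$. We take $\boldsymbol\Theta$ uniform on $[0,1]^p$. Independent continuous priors reduce to this case by quantile transforms. The unnormalized total Sobol' index [3] of $\Theta_j$ is

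$$\mathscr T_j=\mathbb E\big[\operatorname{Var}(G\mid\boldsymbol\Theta_{-j},\boldsymbol\Lambda)\big].\tag{2.1}$$

A standard argument shows that it controls the cost of screening (see [4] for bounds of this type). Suppose that $G$ is measured with Gaussian error of variance $\sigma_\epsilon^2$, and replace $f$ by $f_S=\mathbb E[G\mid\boldsymbol\Theta_S,\boldsymbol\Lambda]$. By the chain rule and the Efron–Stein inequality, the mean Kullback–Leibler divergence between the exact and reduced conditional posteriors is at most

$$\frac{\mathbb E(f-f_S)^2}{2\sigma_\epsilon^2}\le\frac1{2\sigma_\epsilon^2}\sum_{j\notin S}\mathscr T_j.$$

### 2.2. Existing tests and known rates

Earlier work falls into four groups.

- **Screening tests.** The HSIC tests of [2, 5, 6] assess the dependence between $\Theta_j$ and $G$. They cannot detect all total effects, whatever the kernels and the budget. For example, $G=\cos2\pi(\Theta_1+\Theta_2)$ is independent of each $\Theta_j$. Total HSIC indices [7], empirical-process tests [8] and nearest-neighbor methods [9] account for interactions, but they are not known to have optimal power.
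- **Noisy outputs.** With noise of fixed variance and $m=1$, the smallest detectable total effect of an $s$-smooth function has order $n^{-4s/(4s+p)}$. See Comminges and Dalalyan [10] and Lundborg, Kim, Shah and Samworth [11]. These are the closest minimax testing results.
- **Noiseless approximation.** The best worst-case squared error of a metamodel built from $n$ exact runs has order $n^{-2s/p}$. Approximation from random points is studied in [12, 13].
- **Close pairs.** Pi and Peterson [14] used nearby inputs to detect functional dependence. Close pairs are also central to variance estimation in noisy random-design regression [15–17]. Dobriban, Mukherjee, Robins and Wang [18] use two spatial scales to exploit smoothness above one in that problem.

We borrow several ideas. Our tests use two scales as in [18], projection U-statistics as in [15, 19], and the known law of the tested input as in [20]. Making fine random bumps imitate noise is a classical lower-bound device, used for instance in [16]. To our knowledge, the minimax detection threshold for noiseless random data has not been determined before. In the absence of noise, the lower bound needs a new ingredient: the model itself must hide the effect, even at arbitrarily close design points.

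## 3. Detection thresholds in the bi-level uncertainty framework

### 3.1. Problem formulation

Fix $j$, and write $U=\Theta_j$, $V=\boldsymbol\Theta_{-j}$ and $d=p-1$. We first condition on the upstream values $\boldsymbol\lambda^{(1)},\dots,\boldsymbol\lambda^{(m)}$; their randomness is restored in Section 5.2. Put $f_k=f(\cdot,\boldsymbol\lambda^{(k)})$ and $\mathbf f=(f_1,\dots,f_m)$. As in Strategy (S1) of [2], the data are

$$\big(\boldsymbol\Theta^{(kl)},\,f_k(\boldsymbol\Theta^{(kl)})\big),\qquad1\le k\le m,\quad1\le l\le n,$$

with independent uniform inputs. The runs sharing an index $k$ form a *block*. No relation between the functions $f_k$ is assumed. The effect to be detected is

$$\tau=\tau(\mathbf f)=\frac1m\sum_{k=1}^m\mathbb E\big[\operatorname{Var}(f_k(U,V)\mid V)\big].\tag{3.1}$$

For $s>0$, let $q=\lceil s\rceil-1$. The Hölder ball $\mathcal C^s$ consists of the functions whose partial derivatives of order at most $q$ are bounded by $1$, and whose derivatives of order $q$ are $(s-q)$-Hölder with constant $1$.

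We consider two null hypotheses, indexed by $\iota\in\{0,1\}$.

- **Smooth null** $\mathcal N_0$. Every $f_k$ belongs to $\mathcal C^s$ and does not depend on $u$.
- **Unrestricted null** $\mathcal N_1$. Every $f_k$ is measurable and does not depend on $u$. This is the assumption-free guarantee offered by permutation tests.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection threshold* $\tau_\iota^*(m,n)$ is the infimum of the numbers $t$ for which some possibly randomized test has level $\alpha$ on $\mathcal N_\iota$ and power at least $1-\beta$ at every $\mathbf f\in(\mathcal C^s)^m$ with $\tau(\mathbf f)\ge t$.

Throughout, the positive constants $c$, $C$ and $n_0$, and those implicit in $\asymp$, depend only on $(s,p,\alpha,\beta)$. We always assume $n\ge n_0$.

### 3.2. Main result

**Theorem 3.1.** *Let $p\ge4$, $s>0$ and $\iota\in\{0,1\}$. Define*

$$\kappa=d+\iota+(s-1)_+\min(d,4),\qquad M=m\,n^{1-\iota/d},\qquad \ell=\begin{cases}\log M&\text{if }d=4\text{ and }s>1,\\1&\text{otherwise.}\end{cases}$$

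*Then, uniformly over $m\ge1$ and $n\ge n_0$,*

$$\tau_\iota^*(m,n)\asymp\rho:=n^{-2s/d}\,(M\ell)^{-2s/\kappa}+\frac1m\,n^{-1-2s/p}.\tag{3.2}$$

The upper bound follows from Propositions 4.1 and 4.2 below. The lower bound is proved in Appendix C. Table 1 lists the regimes.

TABLE 1. Regimes of Theorem 3.1.

| Regime | $\kappa$ | First term of (3.2) for $m=1$, $\iota=0$ |
|---|---|---|
| $s\le1$ | $d+\iota$ | $n^{-4s/d}$ |
| $s>1$, $p=4$ | $3s+\iota$ | $n^{-2(s+1)/3}$ |
| $s>1$, $p=5$ | $4s+\iota$ | $n^{-(s+1)/2}(\log n)^{-1/2}$ |
| $s>1$, $p\ge6$ | $d+4s-4+\iota$ | $n^{-2s/d-2s/(d+4s-4)}$ |

For $m=1$, the threshold is always polynomially smaller than both $n^{-4s/(4s+p)}$ and $n^{-2s/p}$. Take for instance $s=2$ and $p=11$, the dimension of the application in [2]. The threshold is $n^{-0.64}$ for $\iota=1$ and about $n^{-0.69}$ for $\iota=0$. The noisy threshold is about $n^{-0.42}$, and the squared metamodel error is about $n^{-0.36}$.

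**Remark 3.2.** The rate has the following informal explanation. Its second term is the effect of a single bump that no run hits. For the first term, measure distances in units of $\delta=n^{-1/d}$ and outputs in units of $\delta^s$. An effect oscillating at a scale $\eta\le1$ has amplitude $\eta^s$. For $s>1$, the local slope in $v$ remains uncertain to order one. At two runs whose $V$-coordinates are at distance $x$, this slope acts as a noise of size $x$. The information in the pair about an added variance $\eta^{2s}$ is then $\min\{1,(\eta^s/x)^4\}$. The critical scale therefore solves

$$M\eta^\iota\int_0^\eta\min\{1,(\eta^s/x)^4\}\,x^{d-1}\,\mathrm dx\asymp1.$$

For $d<4$, a few exceptionally close pairs dominate the integral. For $d>4$, many weakly informative pairs do. For $d=4$, all intermediate distances contribute equally.

## 4. Optimal test procedures

### 4.1. Scales and local metamodel

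A *dyadic number* is one of $1,\frac12,\frac14,\dots$ Set

$$\delta=n^{-1/d},\qquad\eta_0=(M\ell)^{-1/\kappa},\qquad h_0=\delta\eta_0,\qquad h_*=n^{-1/p},$$

so that $\rho=h_0^{2s}+h_*^{2s}/(mn)$. We also need

$$\omega=\iota+d\,(s\vee1),\qquad\eta_1=\big(\ell\,\eta_0^{\kappa-2s}\big)^{1/(\omega-2s)},\qquad h_1=\delta\eta_1.$$

Since $d\ge3$, we have $\omega\ge2s+1$, $\kappa>2s$ and $M\ge n^{2/3}$. Hence $\eta_1\le M^{-c}$. If $s\le1$ or $d=3$, then $\kappa=\omega$ and $h_1=h_0$. Otherwise, the identity $s(\kappa-2s)-(\omega-2s)=(2s+\iota)(s-1)$ gives

$$\eta_1^s\le\eta_0^{1+c}\qquad(s>1,\ d\ge4).\tag{4.1}$$

Split each block into $\lfloor n/2\rfloor$ pilot runs and $n'=\lceil n/2\rceil$ test runs. A *pair* means two test runs from the same block.

Let $q_0$ be the dimension of the space of polynomials of degree at most $q$ in $d$ variables. A *cell* of side $H$ is a couple $(k,Q)$, where $Q\subset[0,1]^d$ is a dyadic cube of side $H$. Its *nodes* are the first $q_0$ pilot runs of block $k$ with $V\in Q$, if there are that many. Given that they exist, the nodes $(U_i,V_i)$ are independent and uniform on $[0,1]\times Q$. The cell is *usable* if its nodes exist and

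$$\sup_Q|b|\le C_1\max_i|b(V_i)|\quad\text{for every polynomial }b\text{ of degree at most }q.$$

Interpolation at $q_0$ uniform points is almost surely well posed. We can therefore fix $C_0,C_1\ge1$ so that every cell of side $H\ge C_0\delta$ is usable with probability at least $1-\beta/8$. Let $H_0$ be the dyadic number in $[C_0\delta,2C_0\delta)$.

On a usable cell, let $\widehat g(v)$ be the polynomial interpolating the outputs at the nodes. The *residual* of a test run is $R=G-\widehat g(V)$ if its cell is usable, and $R=0$ otherwise.

### 4.2. Counting test

Let $\varepsilon$ be a small dyadic constant. For each dyadic $h\in[\delta M^{-1/\omega},1]$, proceed as follows.

1. Compute the residuals with cells of side $H=h\vee H_0$.
2. Let $r$ be the largest dyadic number not exceeding $\varepsilon h\min(1,h/\delta)^{(s-1)_+}$. Call a pair *close* if its $V$-coordinates lie in the same dyadic cube of side $r$.
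3. Call a close pair *discordant* if $|R-R'|>h^s/2$. Let $D_h$ be the number of discordant pairs.
4. Let $S_h$ be the number of discordant pairs whose $U$-coordinates lie in the same dyadic interval of length $\varepsilon h$.

For $\iota=0$, reject if some $D_h$ is positive. For $\iota=1$, reject if, for some $h$,

$$\varepsilon hD_h\ge\frac{56}{\alpha\,w(h)}\quad\text{and}\quad S_h\le\frac{\varepsilon hD_h}2,\qquad\text{where}\quad w(h)=\max_{h'\in\{h_1,h_*\}}\big(1+|\log_2(h/h')|\big)^{-2}.\tag{4.2}$$

From now on, $f$ denotes $f_k$ with $k$ uniform on $\{1,\dots,m\}$. With $U'$ an independent copy of $U$, define

$$\Delta=f(U,V)-f(U',V),\qquad a(h)=\mathbb P(|\Delta|>h^s),\qquad\mathcal E=\mathbb E\big[\Delta^2\mathbf 1_{\{|\Delta|>h_1^s\}}\big].$$

Then $\mathbb E\Delta^2=2\tau$, and $|\Delta|\le1$ when $\mathbf f\in(\mathcal C^s)^m$.

**Proposition 4.1.** *For suitable constants $\varepsilon$ and $A_1$, the counting test has level $\alpha/2$ on $\mathcal N_\iota$, and power at least $1-\beta$ at every $\mathbf f\in(\mathcal C^s)^m$ with $\mathcal E\ge A_1\rho$.*

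The proof is in Appendix B.1. If $s\le1$ or $d=3$, then $\mathcal E\ge2\tau-h_0^{2s}$, so this test already attains (3.2).

### 4.3. Quadratic test

Assume now that $s>1$ and $d\ge4$. Compute the residuals with cells of side $H_0$. Let $\bar h$ be the dyadic number in $(h_0/2,h_0]$, and let $\mathcal R$ be the set of dyadic numbers in $[\delta\eta_1^s,\bar h]$. By (4.1),

$$J:=\sum_{r\in\mathcal R}r^{d-4}\ge c\,\ell\,h_0^{d-4}.\tag{4.3}$$

Let $\Pi_r$ be the orthogonal projection of $L^2([0,1]^d)$ onto the functions that are polynomials of degree at most $q$ on each dyadic cube of side $r$. Denote its kernel by $K_r(v,v')$. Define $\Pi$ and $K(u,u')$ in the same way on $[0,1]$, with intervals of length $\bar h$. For a pair, put

$$\psi_r=\tfrac12K_r(V,V')\,\big(1-\iota K(U,U')\big)\,\min\{(R-R')^2,t_r^2\},\qquad t_r=C_3\,\delta^{s-1}r.\tag{4.4}$$

Let $T$ be the average over all pairs of $J^{-1}\sum_{r\in\mathcal R}r^{d-4}\psi_r$. The quadratic test rejects if $T>C_4h_0^{2s}$.

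**Proposition 4.2.** *For suitable constants $C_3$, $C_4$ and $A_2$, the quadratic test has level $\alpha/2$ on $\mathcal N_\iota$, and power at least $1-\beta$ at every $\mathbf f\in(\mathcal C^s)^m$ with $\tau\ge A_2\rho$ and $\mathcal E<A_1\rho$.*

The proof is in Appendix B.2. Rejecting when either test rejects gives the upper bound of Theorem 3.1.

**Remark 4.3.** For $\iota=1$, the proofs of level use only the independence of $U$ from $(V,G)$. A wrong value of $s$ can therefore reduce power but cannot inflate the Type-I error. For the same reason, the tests can be run on subsets of the parameters, with a Bonferroni correction. If the model involves only an unknown set of $p'\ge4$ parameters, the rate (3.2) is then attained with $p'$ in place of $p$.

## 5. Consequences for the design of experiments

### 5.1. The cost of working with given data

The threshold can be defined in the same way for any other design. The next result provides two benchmarks for Theorem 3.1. Its proof is in Appendix D.

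**Proposition 5.1.** *Let $m=1$.*

(i) *If the $n$ runs may be chosen freely, even sequentially and at random, the best threshold has order $n^{-1-2s/p}$ for both nulls.*

(ii) *Suppose that the design is chosen before any output is seen, that its $V$-coordinates are distinct, and that its points are at mutual distance greater than $c'n^{-1/p}$. Then the threshold for $\iota=1$ is at least $c\,n^{-2s/p}$, where $c$ also depends on $c'$.*

By (i) and Theorem 3.1, Monte Carlo data are rate-optimal among all designs if and only if

$$\frac{2s}{dp}+\frac{2s}{\kappa}\Big(1-\frac\iota d\Big)\ge1.$$

This holds, for instance, when $s\ge p(p-1)/2$. Otherwise, one-at-a-time designs in the spirit of [21] gain a power of $n$.

Part (ii) applies to Latin hypercubes optimized so that their minimal distance has the best possible order. For assumption-free screening, such designs are polynomially worse than Monte Carlo sampling, because the optimization removes the informative pairs.

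### 5.2. Allocation of the budget between the two levels

Suppose now that the upstream values are drawn independently from an atomless law, and that the target is $\mathscr T_j$ from (2.1). The conditions defining the nulls and the Hölder ball are imposed on $f(\cdot,\boldsymbol\lambda)$ for every $\boldsymbol\lambda$. Only measurability is assumed in $\boldsymbol\lambda$.

**Corollary 5.2.** *The detection threshold for $\mathscr T_j$ has order*

$$\frac1m+n^{-2s/d}(M\ell)^{-2s/\kappa}.$$

*If $p\ne5$ or $s\le1$, a large budget $mn$ is best allocated by taking*

$$m\asymp n^\mu,\qquad\mu=\frac{2s\,(\kappa+d-\iota)}{d\,(\kappa-2s)},$$

*and the resulting threshold has order $(mn)^{-\mu/(1+\mu)}$.*

The proof is in Appendix D. For $p=11$, $s=2$ and $\iota=1$, we find $\mu=48/55$, so the two sample sizes should grow at similar rates. By contrast, the mean square error bound for the unbiased estimator of [2] favors increasing $m$ alone.

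## 6. Conclusions and perspectives

We have determined the smallest total effect that can be detected from Monte Carlo runs of a deterministic model, whether single or chained. Effects far below the accuracy of any metamodel can be detected, with a Type-I error guarantee that requires no assumption on the model.

The result concerns rates. The constants have not been optimized, and we make no claim about performance at a few hundred runs. Optimal power requires knowledge of $s$ and of the Hölder radius. The cost of adapting to these quantities remains open, as do the cases $p\le3$ and the exact threshold for non-optimized Latin hypercubes.

## Appendix A. Preliminaries on Hölder functions

**Lemma A.1.** *Let $F\in\mathcal C^s$ be a function of at most $p$ variables, $Q$ a cube of side $h$ in its domain, and $b$ a polynomial of degree at most $q$. Put $e=F-b$ and $S=\sup_Q|e|$.*

(i) *For $z,z'\in Q$, we have $|e(z)-e(z')|\le C(S+h^s)\,(|z-z'|/h)^{s\wedge1}$.*

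(ii) *If $S\ge Ch^s$, then $|e|>cS$ on at least half of $Q$.*

*Proof.* A Taylor polynomial $b_0$ of $F$ satisfies $|F-b_0|\le Ch^s$ on $Q$. If $s>1$, it also satisfies $|\nabla(F-b_0)|\le Ch^{s-1}$. By scaling and compactness, every polynomial $b_1$ of degree at most $q$ satisfies $\sup_Q|\nabla b_1|\le Ch^{-1}\sup_Q|b_1|$, and $|b_1|\ge c\sup_Q|b_1|$ on at least half of $Q$. Applying these facts to $b_1=b_0-b$ gives (ii), and gives (i) for $s>1$. For $s\le1$, $b$ is constant and (i) is immediate. □

**Lemma A.2.** *Let $(k,Q)$ be a usable cell of side $H$, let $F\in\mathcal C^s$ be a function of $v$, and let $L\ge1$. If the outputs at the nodes satisfy $|G_i-F(V_i)|\le(LH)^s$, then*

$$|(F-\widehat g)(v)-(F-\widehat g)(v')|\le C_2(LH)^s\,(|v-v'|/H)^{s\wedge1}\qquad(v,v'\in Q).\tag{A.1}$$

*Proof.* With $b_0$ as above, usability gives $\sup_Q|b_0-\widehat g|\le C_1\big(CH^s+(LH)^s\big)$. Hence $\sup_Q|F-\widehat g|\le C(LH)^s$, and Lemma A.1(i) applies. □

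**Lemma A.3.** *There are a dyadic constant $c_1$ and a constant $c_2$ such that, for $\mathbf f\in(\mathcal C^s)^m$ and $h>0$, the condition $a(h)>0$ implies $a(c_1h)\ge c_2h^p/m$.*

*Proof.* Choose $k,u_0,u_0',v_0$ with $|f_k(u_0,v_0)-f_k(u_0',v_0)|>h^s$. For any $u''$, the function $e(u,v)=f_k(u,v)-f_k(u'',v)$ exceeds $h^s/2$ in modulus at $(u_0,v_0)$ or at $(u_0',v_0)$. Moreover, $e/2\in\mathcal C^s$. Apply Lemma A.1(ii) on a cube of side $ch$ containing that point. This gives $|e|>(c_1h)^s$ on a set of volume at least $c_2h^p$. Now integrate over $u''$. □

## Appendix B. Proofs of the upper bound

### B.1 Proof of Proposition 4.1

Write $\eta=h/\delta$ and define

$$\mathcal I(h)=\begin{cases}M\eta^\omega&\text{if }\eta\le1,\\M\eta^{\iota p}&\text{if }\eta\ge1.\end{cases}$$

This function is nondecreasing, with $\mathcal I(h_*)=mn$ and $h_1^{2s}/\mathcal I(h_1)=h_0^{2s}$. The expected number of close pairs is $P_h=m\binom{n'}2r^d$, and the definition of $r$ gives

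$$h^\iota P_h\ge c\,\varepsilon^d\,\mathcal I(h).\tag{B.1}$$

We shall choose, in this order, a large power of two $L$, a small $\varepsilon$, a large $B\ge1$, and $A_1$. For a close pair, the right-hand side of (A.1) is at most $CL^s\varepsilon^{s\wedge1}h^s$. We require $\varepsilon$ to make this at most $h^s/4$.

**Step 1: level.** Under $\mathcal N_0$, Lemma A.2 with $F=f_k$ shows that no pair is discordant.

Under $\mathcal N_1$, condition on the pilot runs and on the values $(V,G)$ of the test runs. This determines the discordant pairs, while the test values of $U$ remain independent and uniform. Thus $S_h$ is a sum of $D_h$ pairwise independent Bernoulli variables with mean $\varepsilon h$. By Chebyshev's inequality, the event (4.2) has probability at most $\alpha w(h)/14$. Since $\sum_hw(h)\le7$, the level is at most $\alpha/2$.

**Step 2: some scale carries enough signal.** Let $\mathbf f\in(\mathcal C^s)^m$ and $\Phi(h)=a(h)w(h)\mathcal I(h)$. We claim that

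$$\Phi(h)\le B\text{ for all dyadic }h\quad\Longrightarrow\quad\mathcal E\le C_B\,\rho,\tag{B.2}$$

where $C_B$ denotes constants that may also depend on $B$.

Assume the left-hand side. If $a(h)>0$ and $c_1h\ge h_*$, then Lemma A.3 and $\Phi(c_1h)\le B$ give $c_2(h/h_*)^p\le B(1+\log_2(h/h_*))^2$. Hence $a(h)=0$ for $h>C_Bh_*$. With $b(h)=h^{2s}/\mathcal I(h)$, a dyadic decomposition yields

$$\mathcal E\le4^sB\sum_{h_1/2<h\le C_Bh_*}\frac{b(h)}{w(h)}.$$

We bound the sum in three cases.

- For $h\le\delta$, we have $b(h)=h_0^{2s}(h_1/h)^{\omega-2s}$ with $\omega-2s\ge1$. These terms sum to at most $Ch_0^{2s}$.
- For $h>\delta$ and $2s>\iota p$, we have $b(h)=b(h_*)(h/h_*)^{2s-\iota p}$. These terms sum to at most $C_Bb(h_*)=C_Bh_*^{2s}/(mn)$.
- For $h>\delta$ and $2s\le\iota p$, we have $b(h)\le b(\delta)\le h_0^{2s}\eta_1$. These terms sum to at most $C_Bh_0^{2s}\eta_1\log^3n$, and $\eta_1\log^3n\le C$.

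This proves (B.2).

Take $A_1>C_B$ and assume $\mathcal E\ge A_1\rho$. Since $\Phi(h)\to0$ as $h\to0$, the function $\Phi$ attains its maximum at some dyadic $h$, and $\Phi(h)>B$. In particular $\mathcal I(h)\ge1$, so the test uses this scale. Fix this $h$ and write $a=a(h)$. We have

$$P_ha\ge h^\iota P_ha\ge\frac{c\,\varepsilon^dB}{w(h)}\qquad\text{and}\qquad mna\ge c\sqrt B.\tag{B.3}$$

The first bound follows from (B.1). The second is immediate if $\mathcal I(h)\le mn$. Otherwise $\iota=1$ and $h>h_*$, so that $mna\ge B/(nh^p)$. Maximality and Lemma A.3 also give $a\ge c\,a(c_1h)\ge ch^p/m$, that is, $mna\ge c\,nh^p$. Multiplying these two inequalities proves the second bound.

**Step 3: there are many discordant pairs.** Given the pilot runs, let $\widetilde a$ be the probability that $|\Delta|>h^s$ and that the cell containing $(k,V)$ is usable. Then $0\le\widetilde a\le a$ and $\mathbb E(a-\widetilde a)\le\beta a/8$. Thus $\widetilde a\ge a/2$ with probability at least $1-\beta/4$.

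Suppose that $|f_k(u,v)-f_k(u'',v)|>h^s$ in a usable cell. Then, for any number $R'$, at least one of the residuals at $(u,v)$ and $(u'',v)$ differs from $R'$ by more than $h^s/2$. Consequently,

$$\bar D:=\mathbb E[D_h\mid\text{pilot}]\ge P_h\widetilde a/2.$$

Given the pilot runs, disjoint pairs are independent. Each pair overlaps at most $2n$ others, and each of those is close with conditional probability $r^d$. Hence $\operatorname{Var}(D_h\mid\text{pilot})\le\bar D(1+2nr^d)$. On the event $\widetilde a\ge a/2$, this gives

$$\mathbb P(D_h<\bar D/2\mid\text{pilot})\le\frac{16}{P_ha}+\frac C{mna}.$$

By (B.3), the right-hand side is at most $\beta/4$ when $B$ is large. Therefore

$$\mathbb P(D_h\ge P_ha/8)\ge1-\beta/2.\tag{B.4}$$

This completes the proof for $\iota=0$.

**Step 4: few discordant pairs are also close in $U$.** Let $\iota=1$. Take a pair $(U,V),(U',V')$ in a uniformly chosen block. Condition on its being close and on $U,U'$ sharing a dyadic interval of length $\varepsilon h$. Then $(U',V)$ is still uniform and independent of the pilot runs. In a usable cell, with $F=f(U',\cdot)$,

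$$R-R'=\big[f(U,V)-f(U',V)\big]+\big[(F-\widehat g)(V)-(F-\widehat g)(V')\big].$$

If the pair is discordant, one of the brackets exceeds $h^s/4$ in modulus.

If the second does, Lemma A.2 forces some node to satisfy $|f(U_i,V_i)-f(U',V_i)|>(LH)^s\ge(Lh)^s$. This has probability at most $q_0\,a(Lh)$.

If the first does, let $I$ be the dyadic interval of length $h$ containing $U$ and $U'$. For every constant $y$, Lemma A.1(i) gives $\sup_I|f(\cdot,V)-y|\ge(c\,\varepsilon^{-(s\wedge1)}-1)h^s$. When $\varepsilon$ is small, Lemma A.1(ii) then gives $|f(\cdot,V)-y|>(Lh)^s$ on at least half of $I$. Take $y=f(u'',V)$ and integrate over $u''$. This shows that such triples $(k,I,V)$ have probability at most $2a(Lh)$.

Next, $\mathcal I(Lh)\ge L^p\mathcal I(h)$ because $\omega\ge p$. Maximality of $\Phi(h)$ thus gives $a(Lh)\le(1+\log_2L)^2L^{-p}a$. This also holds if $Lh>1$, since then $a(Lh)=0$. Altogether,

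$$\mathbb ES_h\le(q_0+2)(1+\log_2L)^2L^{-p}\,\varepsilon hP_ha.$$

Choose $L$, depending only on $q_0$, $p$ and $\beta$, so that Markov's inequality gives $\mathbb P(S_h>\varepsilon hP_ha/16)\le\beta/2$. By (B.3) and (B.4), both conditions in (4.2) then hold with probability at least $1-\beta$, provided $B$ is large. □

### B.2 Proof of Proposition 4.2

Fix $C_3\ge8$ so that the right-hand side of (A.1), with $L=1$, $H=H_0$ and $|v-v'|\le\sqrt d\,r$, is at most $t_r/2$. For $r\in\mathcal R$, we then have

$$8h_1^s\le t_r\le C_3H_0^s.\tag{B.5}$$

Let $\mathbf 1_r$ indicate that $v$ and $v'$ share a dyadic cube of side $r$. Then $|K_r|\le Cr^{-d}\mathbf 1_r$ and $\int K_r(v,v')\,\mathrm dv'=1$. The analogous facts hold for $K$.

**Step 1: variance.** Put $\Psi=\sum_{r\in\mathcal R}r^{d-4}\psi_r$. For every measurable $\mathbf f$,

$$|\Psi|\le C\delta^{2s-2}\,|1-\iota K(U,U')|\sum_{r\in\mathcal R}r^{-2}\mathbf 1_r.$$

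The last sum is at most $4/3$ times its largest term. Given the pilot runs, we therefore have

$$\mathbb E\Psi^2\le C\delta^{4s-4}h_0^{-\iota}J,\qquad\mathbb E\big[|\Psi|\,\big|\,U,V\big]\le C\delta^{2s-2}h_0^{d-2}.$$

Apply Hoeffding's variance formula in each of the $m$ independent blocks. Using $nh_0^d\le1$ and (4.3), we obtain

$$\operatorname{Var}(T\mid\text{pilot})\le\frac{C\delta^{4s-4}}{J^2}\Big(\frac{J}{mn^2h_0^\iota}+\frac{h_0^{2d-4}}{mn}\Big)\le\frac{C\delta^{4s}}{M\ell\,\eta_0^{d+\iota-4}}=Ch_0^{4s}.\tag{B.6}$$

The last equality uses $\kappa=d+\iota+4s-4$.

**Step 2: the mean without truncation.** Write $g(v)=\int f(u,v)\,\mathrm du$ and $\xi=f-g$, so that $\tau=\mathbb E\xi^2$. Fix a usable cell $(k,Q)$, and let $\|\cdot\|$ be the norm of $L^2([0,1]\times Q)$. On this cell, $R=\xi+(g-\widehat g)$.

If an orthogonal projection $\mathcal P$ preserves constants and has kernel $\mathcal K$, then

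$$\tfrac12\iint\mathcal K\,(R-R')^2=\|R\|^2-\|\mathcal PR\|^2.$$

Apply this to the kernels $K_r$ and $KK_r$ on $[0,1]\times Q$. Note that $\Pi_r\widehat g=\widehat g$, and that $\Pi\Pi_r\xi$ has mean zero in $u$. If the truncation in (4.4) is removed, the integral of $\psi_r$ over $([0,1]\times Q)^2$ thus equals

$$\begin{cases}\|\xi\|^2+\|g-\Pi_rg\|^2&\text{if }\iota=0,\\\|\xi\|^2-\|\xi-\Pi\Pi_r\xi\|^2&\text{if }\iota=1.\end{cases}\tag{B.7}$$

For $f_k\in\mathcal C^s$, Taylor approximation bounds either correction term by $Ch_0^{2s}|Q|$.

**Step 3: level.** Under $\mathcal N_0$, Lemma A.2 shows that the truncation is inactive, so (B.7) gives $\mathbb E[T\mid\text{pilot}]\le Ch_0^{2s}$. Under $\mathcal N_1$, the test values of $U$ are independent of the other quantities in (4.4), and $\iint(1-K)=0$. Hence $\mathbb E[T\mid\text{pilot}]=0$. By (B.6), a large $C_4$ gives level $\alpha/2$ in both cases.

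**Step 4: power.** Let $\xi^\sharp=\xi\mathbf 1_{\{|\xi|>2h_1^s\}}$. Since $\xi=\mathbb E[\Delta\mid k,U,V]$, Jensen's inequality gives

$$\mathbb E(\xi^\sharp)^2\le4\,\mathbb E(|\xi|-h_1^s)_+^2\le4\mathcal E<4A_1\rho.\tag{B.8}$$

Call a usable cell *clean* if $|\xi|\le H_0^s$ at all its nodes. Note that $H_0^s\ge2h_1^s$. Let $\mu_{k,Q}$ be the integral of $\psi_r$ over $([0,1]\times Q)^2$. There are three cases.

- *Clean cell.* Lemma A.2 with $F=g$ shows that $g-\widehat g$ varies by at most $t_r/2$ on each dyadic cube of side $r$. If $|R-R'|>t_r$ for two points above such a cube, then $|R-R'|\le2|\xi-\xi'|\le4\max(|\xi|,|\xi'|)$. This maximum exceeds $t_r/4\ge2h_1^s$. Truncation therefore changes the integral by at most $C\|\xi^\sharp\|^2$, and
$$\mu_{k,Q}\ge\|\xi\|^2-Ch_0^{2s}|Q|-C\|\xi^\sharp\|^2.$$
- *Usable cell that is not clean.* By (B.5), $|\mu_{k,Q}|\le CH_0^{2s}|Q|$. Since $\|\xi\|^2\le H_0^{2s}|Q|+\|\xi^\sharp\|^2$, we get
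$$\mu_{k,Q}\ge\|\xi\|^2-CH_0^{2s}|Q|-\|\xi^\sharp\|^2.$$
- *Unusable cell.* Here $\mu_{k,Q}=0$.

These bounds do not depend on $r$. Summing over the cells and using (B.8) gives

$$\mathbb E[T\mid\text{pilot}]\ge\tau-C\rho-X_1-X_2,$$

where

$$X_1=\frac1m\sum_{\text{unusable}}\|\xi\|^2,\qquad X_2=\frac{CH_0^{2s}}m\sum_{\text{usable, not clean}}|Q|.$$

We have $\mathbb EX_1\le\beta\tau/8$. By (B.8), we also have $\mathbb EX_2\le Cq_0H_0^{2s}\,\mathbb P(|\xi|>H_0^s)\le C\rho$. For large $A_2$, Markov's inequality shows that $X_1$ and $X_2$ are both at most $\tau/4$ with probability at least $1-3\beta/4$. On this event, $\mathbb E[T\mid\text{pilot}]\ge\tau/4\ge A_2h_0^{2s}/4$. Chebyshev's inequality and (B.6) complete the proof. □

## Appendix C. Proof of the lower bound

### C.1 The second term of (3.2)

Let $\phi$ be smooth, nonzero and compactly supported in $(0,1)^p$. Take $f_1(\boldsymbol\theta)=ch^s\phi(\boldsymbol\theta/h)$ and $f_2=\dots=f_m=0$. For small $c$ and $h\le1/2$, this model lies in $(\mathcal C^s)^m$, and $\tau$ is at least a constant times $h^{2s+p}/m$. Its data coincide with those of the zero model with probability at least $1-nh^p$. Any level-$\alpha$ test thus has power at most $\alpha+nh^p$. Choosing $nh^p=(1-\alpha-\beta)/2$ gives $\tau_\iota^*\ge c\,m^{-1}n^{-1-2s/p}$.

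### C.2 Hiding a perturbation behind a smooth function

Fix a smooth function $\varphi\ge0$, supported in $(-1,1)$, with $\int\varphi^4=1$. Let $(Y_\gamma)_{\gamma\in\mathbb N^d}$ be independent variables with density $\varphi^4$, and define

$$W(x)=\sum_{\gamma\in\mathbb N^d}2^{-|\gamma|}Y_\gamma x^\gamma,\qquad x\in[0,1]^d.$$

Each derivative of $W$ is bounded by a deterministic constant. For a polynomial $b=\sum_\gamma b_\gamma x^\gamma$, put $\|b\|_*=\sum_\gamma2^{|\gamma|}|b_\gamma|$. This norm is submultiplicative. For distinct points $x_1,\dots,x_N\in[0,1]^d$, let

$$\Gamma_i=\inf\big\{\|b\|_*:\ b(x_i)=1,\ b(x_{i'})=0\text{ for all }i'\ne i\big\},$$

where $b$ ranges over polynomials of any degree. The Hellinger distance below is the $L^2$ distance between square roots of densities.

**Lemma C.1.** *Let $(\zeta_1,\dots,\zeta_N)$ be a centered random vector in $[-1,1]^N$, independent of $W$. The Hellinger distance between the laws of $(W(x_i)+\sigma\zeta_i)_i$ and $(W(x_i))_i$ is at most $C\sigma^2(\sum_i\Gamma_i)^2$, where $C$ does not depend on $N$.*

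*Proof.* Choose polynomials $b_i$ as in the definition of $\Gamma_i$. Adding $\sigma\sum_i\zeta_ib_i$ to $W$ produces the required perturbation. It shifts finitely many coefficients $Y_\gamma$ by an independent centered vector $X$ with $|X|_1\le\varrho:=\sigma\sum_i\|b_i\|_*$. By data processing, it suffices to compare the two laws of these coefficients.

Their densities are $y^4$ and $\mathbb E(y+Z)^4$, where $y$ is a tensor power of $\varphi$ and $Z=y(\cdot-X)-y$. Pointwise,

$$y^2+2y\,\mathbb EZ\le\big(\mathbb E(y+Z)^4\big)^{1/2}\le y^2+2y\,\mathbb EZ+3(\mathbb EZ^4)^{1/2}.$$

The first inequality follows from Jensen's inequality. The second holds because $t\mapsto(\mathbb E(y+tZ)^4)^{1/2}$ has derivative $2y\,\mathbb EZ$ at $0$ and, by Cauchy–Schwarz, second derivative at most $6(\mathbb EZ^4)^{1/2}$.

Since $\|y\|_4=1$, the Hellinger distance is at most $2\|\mathbb EZ\|_4+3(\mathbb E\|Z\|_4^4)^{1/2}$. The first and second partial derivatives of $y$ have $L^4$ norms bounded independently of the number of coordinates. Taylor's formula and $\mathbb EX=0$ therefore give $\|Z\|_4\le C\varrho$ and $\|\mathbb EZ\|_4\le C\varrho^2$. Now take the infimum over the $b_i$. □

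Let $\ell(\eta)=\log(1/\eta)$ if $d=4$ and $s>1$, and $\ell(\eta)=1$ otherwise.

**Lemma C.2.** *Let $N\ge2$, let $x_1,\dots,x_N$ be independent and uniform on $[0,1]^d$, and let $\sigma=\eta^s$ with $0<\eta\le1/4$. For every $i$,*

$$\mathbb E\big[\mathbf 1_{\{|x_1-x_2|\le\eta\}}\min(1,\sigma^4\Gamma_i^4)\big]\le C^NN!\;\eta^{\kappa-\iota}\,\ell(\eta).$$

*Proof.* If $s\le1$, then $\kappa-\iota=d$ and the indicator alone gives the bound. Assume $s>1$.

Let $E$ be an affine subspace that meets the cube and avoids $x_i$. There is an affine function that vanishes on $E$, equals $1$ at $x_i$, and has norm at most $C/\operatorname{dist}(x_i,E)$. Multiplying such functions gives

$$\Gamma_i\le C^N\prod_{i'\ne i}|x_i-x_{i'}|^{-1}.\tag{C.1}$$

*Case $d\ge5$.* The function $|x|^{-4}$ is locally integrable. Moreover, for the integral over the cube,

$$\int|x-x_1|^{-4}|x-x_2|^{-4}\,\mathrm dx\le C|x_1-x_2|^{-4},$$

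because one of the two distances is at least $|x_1-x_2|/2$. Integrate the fourth power of (C.1) over the points other than $x_1,x_2,x_i$, and then over $x_i$ if $i\ge3$. This gives $\mathbb E[\Gamma_i^4\mid x_1,x_2]\le C^N|x_1-x_2|^{-4}$. The expectation in the lemma is thus at most $C^N\sigma^4\eta^{d-4}=C^N\eta^{\kappa-\iota}$.

*Case $d\in\{3,4\}$.* We first show that

$$\mathbb P(\Gamma_i>1/t)\le C^NN!\,t^d\qquad(t>0).\tag{C.2}$$

For $N=2$, this follows from (C.1). For $N\ge3$, fix $x_i$ and let $y_1,\dots,y_{N-1}$ be the differences $x_{i'}-x_i$. At the cost of a factor $N^2$, assume that $|y_1|\le|y_2|\le|y_l|\le2$ for all $l\ge3$.

Let $\vartheta$ be the angle between $y_1$ and $y_2$. The line through these two points is at distance $|y_1||y_2|\sin\vartheta/|y_1-y_2|\ge|y_1|\sin\vartheta/2$ from the origin. We may use one affine factor for this line, or one factor for each of the two points. Hence

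$$\Gamma_i^{-1}\ge C^{-N}|y_1|\max(\sin\vartheta,|y_2|)\prod_{l\ge3}|y_l|\ge C^{-N}|y_1|\,(\sin\vartheta)^{1/4}|y_2|^{3/4}\prod_{l\ge3}|y_l|.$$

The function $(\sin\vartheta)^{-d/4}$ is integrable on the unit sphere. In polar coordinates, the set of $y_1$ for which $\Gamma_i>1/t$ therefore has volume at most $C^Nt^d|y_2|^{-3d/4}\prod_{l\ge3}|y_l|^{-d}$. Integrating each $y_l$ with $l\ge3$ gives a factor $C\log(2/|y_2|)$. The remaining integral over $y_2$ is a constant times

$$\int_0^2x^{d/4-1}\log^{N-3}(2/x)\,\mathrm dx\le C^NN!.$$

This proves (C.2). It follows that

$$\mathbb E\min(1,\sigma^4\Gamma_i^4)=\int_0^1\mathbb P\big(\Gamma_i>z^{1/4}/\sigma\big)\,\mathrm dz\le C^NN!\int_0^1\min(1,\sigma^dz^{-d/4})\,\mathrm dz.$$

The last integral is at most $C\sigma^d\ell(\eta)$, and $\sigma^d=\eta^{\kappa-\iota}$. □

### C.3 The first term of (3.2)

**Step 1: a random field.** Take a unit-intensity Poisson process in $\mathbb R^p$, and keep the points that have no other point within distance $1/4$ (Matérn's hard-core thinning). At each retained point, place a fixed smooth bump of radius $1/8$ and height $1$, with an independent random sign. Call the sum $\zeta$.

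The field $\zeta$ is stationary and centered, with $|\zeta|\le1$ and $\mathbb E\zeta(0)^2>0$. Each of its derivatives is bounded by a deterministic constant. Its restrictions to sets at mutual distance greater than $1$ are independent.

**Step 2: the alternative.** Let $\delta_0=1/\lceil C_5n^{1/d}\rceil$, where $C_5\ge1$ is a large constant. For $\eta\le1/4$, put $h=\delta_0\eta$ and $\sigma=\eta^s$. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^d$.

Partition $[0,1]^d$ into cubes $Q$ of side $\delta_0$. In this section, a cell is a couple $(k,Q)$ with $Q$ in this partition. For $v\in Q$, let $x\in[0,1]^d$ be its rescaled position in $Q$. Using independent copies of $W$ and $\zeta$ in each cell, define

$$f_k(u,v)=c_0\,\delta_0^s\,\chi(x)\,\big[W(x)+\sigma\,\zeta(u/h,v/h)\big].\tag{C.3}$$

For $i\le q+1$, the derivatives of order $i$ of the two summands are bounded by $Cc_0\delta_0^{s-i}$ and $Cc_0h^{s-i}$, respectively. Hence $f_k\in\mathcal C^s$ when $c_0$ is small.

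The effect $\tau$ is the average over $(k,v)$ of $c_0^2h^{2s}\chi(x)^2\operatorname{Var}_U\zeta(U/h,v/h)$. The last factor is at most $1$, and its mean is at least $(1-2h)\mathbb E\zeta(0)^2$. Its values are independent when the blocks differ or the values of $v$ are more than $h$ apart. Chebyshev's inequality thus gives

$$\mathbb P(\tau\ge ch^{2s})\ge1-Ch^d.\tag{C.4}$$

**Step 3: the nulls.** For $\iota=0$, replace $\zeta(u/h,v/h)$ in (C.3) by $\zeta(0,v/h)$. The resulting model lies in $\mathcal N_0$.

For $\iota=1$, replace it by a step function of $v$ whose values on a fine grid are independent copies of $\zeta(0)$. The resulting model lies in $\mathcal N_1$. As the mesh tends to zero, the law of the data converges in total variation to the law in which these values are independent across runs. A test of level $\alpha$ on $\mathcal N_1$ also has level $\alpha$ under this limit, which we use below.

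**Step 4: comparison.** Condition on the design. Under both the null and the alternative, the outputs of different cells are independent. Call a cell *critical* if it contains two runs with $|x_i-x_{i'}|\le\eta$ and, when $\iota=1$, with $|U_i-U_{i'}|\le h$.

In a cell that is not critical, the values of $\zeta$ at the runs are independent copies of $\zeta(0)$ under both models, so the two laws coincide. In a critical cell with $N$ runs, Lemma C.1 and the triangle inequality bound the squared Hellinger distance by

$$C\min\Big\{1,\sigma^4\Big(\sum_i\Gamma_i\Big)^4\Big\}\le CN^4\sum_i\min(1,\sigma^4\Gamma_i^4).$$

A cell contains exactly $N$ runs with probability at most $\nu^N/N!$, where $\nu=n\delta_0^d\le C_5^{-d}$. The condition on two $U$-coordinates has probability at most $2h$ and is independent of the $x_i$. Take a union bound over the two runs that make the cell critical, and apply Lemma C.2. The expected squared distance in one cell is at most

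$$h^\iota\eta^{\kappa-\iota}\ell(\eta)\sum_{N\ge2}N^7(C\nu)^N\le Ch^\iota\eta^{\kappa-\iota}\ell(\eta),$$

provided $C_5$ is large.

There are at most $Cmn$ cells, and $h\le\delta\eta$. The squared Hellinger distance is subadditive over products and dominates the squared total variation distance. The two laws of the data therefore satisfy

$$\mathrm{TV}^2\le CM\eta^\kappa\ell(\eta).$$

Choose $\eta=c_3\eta_0$ with $c_3\le1/4$. Since $\ell(\eta_0)\le C\ell$, the right-hand side is at most $Cc_3^\kappa(1+\log(1/c_3))$. For small $c_3$, we get $\mathrm{TV}\le(1-\alpha-\beta)/2$.

By (C.4), a level-$\alpha$ test with power $1-\beta$ at separation $ch^{2s}$ would imply $1-\beta-Ch^d\le\alpha+\mathrm{TV}$. This is impossible for $n\ge n_0$. Hence $\tau_\iota^*\ge ch_0^{2s}$. Together with Section C.1, this completes the proof of Theorem 3.1. □

## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 5.1

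(i) For the upper bound, evaluate $\lfloor n/2\rfloor$ independent copies of $\Delta$ and reject if one is nonzero. This test has level zero. Let $S=\sup|\Delta|$ and $\pi=\mathbb P(\Delta\ne0)$. Lemma A.3, with $h^s=S/2$, gives $\pi\ge cS^{p/s}$. Therefore $2\tau\le S^2\pi\le C\pi^{1+2s/p}$. If $\tau$ exceeds a large multiple of $n^{-1-2s/p}$, then $n\pi$ is large and the power is at least $1-\beta$.

For the lower bound, partition $[0,1]^p$ into at least $2n/(1-\alpha-\beta)$ cubes of side $h\asymp n^{-1/p}$. When the procedure is run on the zero model, some cube is visited with probability at most $(1-\alpha-\beta)/2$. Place the bump of Section C.1 in that cube. Unless the cube is visited, the procedure behaves as on the zero model, so its power is less than $1-\beta$.

(ii) Take $f(\boldsymbol\theta)=c_0h^s\zeta(\boldsymbol\theta/h)$ with $h=c'n^{-1/p}$. The argument for (C.4) applies unchanged. Given the design, the outputs are independent copies of $c_0h^s\zeta(0)$. Since the $V$-coordinates are distinct, this law is a total variation limit of mixtures over $\mathcal N_1$, as in Step 3 of Section C.3. The average power of any level-$\alpha$ test is therefore at most $\alpha$. □

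### D.2 Proof of Corollary 5.2

The quantity $\tau$ is now the mean of $m$ independent variables in $[0,1]$ with expectation $\mathscr T_j$. Thus $\mathbb P(\tau<\mathscr T_j/2)\le4/(m\mathscr T_j)$. Applying Theorem 3.1 conditionally on the upstream values, with $\beta/2$ in place of $\beta$, gives the upper bound.

For the term $1/m$ of the lower bound, take $f=u\,\mathbf 1_A(\boldsymbol\lambda)$ with $\mathbb P(\boldsymbol\Lambda\in A)=(1-\alpha-\beta)/(2m)$. Then $\mathscr T_j\asymp1/m$, and the data coincide with those of the zero model unless $A$ is sampled.

For the other term, partition the upstream space into equiprobable sets. On each set, use an independent draw of the function (C.3), or of its null counterpart. The argument for (C.4) then applies to $\mathscr T_j$. As the number of sets grows, the $m$ upstream values fall in distinct sets with probability tending to one, and the comparison of Section C.3 applies.

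Finally, suppose that $\ell=1$ and that $mn$ is fixed. The two terms equal $n/(mn)$ and $(mn)^{-2s/\kappa}n^{-(2s/d)(1-\iota/\kappa)}$. The first increases with $n$ and the second decreases. Equating them gives $m\asymp n^\mu$ and the stated threshold. □
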